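# Reconstructing a Long Diffusion History from Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu et al. (KDD 2023) reconstruct a diffusion history from one snapshot through its *barycenter*, the vector of posterior expected hitting times. They prove that the barycenter is stable as the diffusion rates tend to zero, with the graph and the timespan fixed. We ask what the barycenter becomes when the timespan is long, and we answer this for the SI model at every infection rate $\beta\in(0,1)$. The minimum cuts between the sources and the susceptible nodes define an order polytope, which does not depend on $\beta$. We prove that on every graph, the posterior hitting times are within $30k/\beta$, in expected maximum norm, of $T+1$ times a uniform point of this polytope. Here $T$ is the timespan and $k$ is the number of infected nodes. The order $k/\beta$ is optimal. Thus one maximum flow and a few random linear extensions reconstruct a long history without any estimate of $\beta$. For fixed $\beta$, this locates a computational threshold. With known sources on $n$ nodes, approximating the barycenter within $T/10$ is NP-hard even when $T\ge n/2$, and takes randomized polynomial time once $T\ge Cn/\beta$ for an absolute constant $C$. With an unknown source, or with recovery, the problem remains NP-hard for arbitrarily large polynomial timespans.

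## 1 Introduction

An epidemic, a rumor, or a piece of malware is often noticed long after it starts. The evidence may then be a single snapshot, from which one wants to recover when each node was reached. Qiu et al. [1] call this problem DASH. They propose to output the rounded posterior expected hitting times, and they estimate these by MCMC with a learned proposal.

Their stability theorem concerns rates tending to zero, and they list large rates as an open direction. They examine the timespan only experimentally, and find that reconstruction gets worse as it grows. This suggests a question: *does the barycenter of a long history have a definite shape, and can that shape be computed?*

There are three obstacles. **(i) Rare conditioning.** A snapshot that still has an exposed susceptible node after a long time is exponentially unlikely, so forward simulation says little about the posterior. **(ii) Hard constraints.** Every infection needs an infected neighbor and must happen before the deadline. These constraints can encode NP-hard problems. **(iii) Uniformity in the graph.** The process has exponentially many states, so a limit theorem for each fixed graph need not say anything at polynomial timespans.

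The main contributions of this paper are:

- **Limit shape.** The rescaled posterior is close to the uniform distribution on the order polytope of minimum cuts, so the barycenter is close to the centroid of that polytope. The error bound holds for all graphs, rates and timespans, and has optimal order (Theorem 3).
- **Computational threshold.** The centroid can be approximated in polynomial time without knowing the rate (Proposition 5). For each fixed rate, the timespan that this requires is optimal up to a constant factor unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 1).
- **Scope.** With unknown sources, reconstructing a long SI history reduces to localizing its sources (Theorem 4). That step remains NP-hard, and so does the SIR problem with a known source (Theorem 2).

## 2 Problem Definition

### 2.1 Preliminaries

**Histories.** Let $G=(V,E)$ be an undirected graph with $n$ nodes and $m$ edges. In each step of the SI model, each infected node independently infects each susceptible neighbor with probability $\beta\in(0,1)$. Put $q:=1-\beta$.

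The process starts from a nonempty source set $A$. The snapshot $\boldsymbol y_T$ consists of the infected set $I$ and the susceptible set $S=V\setminus I$ at time $T$. We assume that it has positive probability, and we put $k:=|I|$. By adding an isolated node if necessary, we assume $S\neq\emptyset$.

A *history* is the vector $h$ of hitting times. It equals $0$ on $A$, lies in $\{1,\dots,T\}$ on $I\setminus A$, and, as in [1], equals $T+1$ on $S$. Let $A_t:=\{v:h_v\le t\}$. We write $\mathbb E_T$ for posterior expectation given $\boldsymbol y_T$. The *barycenter* is $\bar h:=\mathbb E_T[h]$. The rounding used in [1] changes each coordinate by at most $1/2$, and we omit it.

**Minimum cuts.** Let $\operatorname{cut}(B)$ be the number of edges with exactly one end in $B$. Let $\kappa$ be its minimum over $A\subseteq B\subseteq I$, and call the minimizers *minimum cuts*.

Two nodes are in the same *block* if no minimum cut contains exactly one of them. One block contains $A$ and another contains $S$. The other $d$ blocks form a poset $\mathcal P$, in which $C\preceq C'$ if every minimum cut containing $C'$ contains $C$. By Picard and Queyranne [2], the minimum cuts are exactly the unions of the source block with a down-set of $\mathcal P$. Moreover, $\mathcal P$ can be read from the residual graph of one maximum flow.

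**The order polytope.** For $x\in\mathbb R^V$, let $\operatorname{TV}(x):=\sum_{uv\in E}|x_u-x_v|$. Define
$$\mathcal O:=\{z\in[0,1]^V:\ z|_A=0,\ z|_S=1,\ \operatorname{TV}(z)=\kappa\}.$$
Since $\operatorname{TV}(z)=\int_0^1\operatorname{cut}(\{z\le t\})\,dt$, the last condition says that every level set $\{z\le t\}$ with $0\le t<1$ is a minimum cut. Hence $\mathcal O$ is the order polytope of $\mathcal P$ [3], with one coordinate for each of its $d$ blocks.

Let $c$ be the centroid of $\mathcal O$. It is $0$ on the source block and $1$ on the susceptible block. The polytope splits into congruent simplices indexed by the linear extensions of $\mathcal P$. So for a node $v$ in a block $C\in\mathcal P$,
$$c_v=\frac{\mathbb E[\text{rank of $C$ in a uniform linear extension of }\mathcal P]}{d+1}.\tag{1}$$

### 2.2 Problem Statement

**Problem 1 (Barycenter approximation).** **Input:** a graph, a timespan $T$, a snapshot $\boldsymbol y_T$, and the source set or a prior on it. **Output:** a vector $\hat h$ with $\|\hat h-\bar h\|_\infty\le T/10$.

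The tolerance is proportional to $T$, as in the normalized error of [1]. Sources are known unless we say otherwise.

## 3 Revisiting the Hardness of Reconstruction

The hardness results of [1] concern the snapshot probability and the maximum likelihood rates. Their instances have $T=1$ and priors with exponentially small weights. We show that the barycenter itself is hard to approximate at every fixed rate, even when the algorithm knows that rate. All proofs are in Appendix B.

**Theorem 1 (NP-hardness at linear timespans).** *Fix any $\beta\in(0,1)$. Under the SI model, Problem 1 is NP-hard with one known source and $T\ge n/2$.*

Section 4 shows that a timespan longer by a constant factor removes this hardness. The next theorem shows that the same is not true with an unknown source or with recovery.

**Theorem 2 (NP-hardness at long timespans).** *Fix any rates in $(0,1)$ and any integer $a\ge4$. Problem 1 is NP-hard with $T=n^a$ in each of these settings:*

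1. *the SI model, with one source drawn uniformly from two known candidates;*
2. *the SIR model of [1], with one known source, where $h$ denotes the infection times.*

## 4 Proposed Method: Centroids of Linear Extensions

### 4.1 The Posterior of a Long History

Our main result describes the entire posterior distribution.

**Theorem 3 (Order polytope law).** *Consider the SI model with any graph, source set, timespan, possible snapshot, and rate $\beta\in(0,1)$. A posterior history $h$ and a uniform point $Z\in\mathcal O$ can be coupled so that*
$$\mathbb E\,\big\|h-(T+1)Z\big\|_\infty\le\frac{30k}{\beta}.$$
*In particular, $\|\bar h-(T+1)c\|_\infty\le 30k/\beta$.*

The bound does not depend on $T$, on the degrees, or on $\kappa$. It also gives stability for large rates: any two rates in $[\beta_0,1)$ have barycenters within $60k/\beta_0$ of each other.

The order $k/\beta$ cannot be improved. Take a fully infected path on $k$ nodes with the source at one end. Then $c=0$ on the path, while the expected hitting time of the far end tends to $(k-1)/\beta$ as $T\to\infty$.

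The intuition is that waiting at a set $B$ costs a factor $q^{\operatorname{cut}(B)}$ per step, so a long history waits at minimum cuts. The difficulty is that the infections of different blocks overlap in time, and overlaps change the likelihood. When $T$ is a constant multiple of $k/\beta$, there can be order $k$ overlaps. The proof shows that each fixed minimum cut is crossed out of order only $O(k/(\beta T))$ times in expectation, and that this is enough to control the total displacement.

### 4.2 Unknown Sources

Write $\kappa(A)$, $d(A)$ and $c^A$ to show the dependence on the source set. Call $v\in I$ *deepest* if it minimizes $\kappa(\{v\})$ and, subject to that, maximizes $d(\{v\})$.

**Theorem 4 (Reduction to source localization).** *Under the SI model:*

1. *For every prior on source sets,*
$$\Big\|\bar h-(T+1)\sum_A P[A\mid\boldsymbol y_T]\,c^A\Big\|_\infty\le\frac{30k}\beta.$$
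2. *Suppose that $I$ induces a connected graph and that the prior is positive on all nonempty subsets of $I$. As $T\to\infty$, every limit point of $\bar h/(T+1)$ is a convex combination of the centroids $c^{\{v\}}$ of deepest nodes $v$.*

The prior used in [1] has the required positivity. So if the deepest nodes share one centroid, the limiting barycenter depends neither on the rate nor on the parameters of that prior.

### 4.3 Algorithm and Complexity Analysis

**Algorithm 1.** *Input:* $G$, $A$, $I$, $T$, and a sample size $\rho$.

1. Compute a maximum flow from $A$ to $S$, and extract the blocks and $\mathcal P$.
2. Draw $\rho$ independent uniform linear extensions of $\mathcal P$.
3. Compute $\hat c$ by using the average sampled rank in (1). Set $\hat c=0$ on the source block and $\hat c=1$ on the susceptible block.
4. Return $\hat h:=(T+1)\hat c$.

**Proposition 5.** *(i) Let $\rho=\lceil\ln(2k/\delta)/(2\varepsilon^2)\rceil$. Algorithm 1 uses $O((n+m)^2+\rho k^3\log (2k))$ operations in expectation. With probability at least $1-\delta$, simultaneously for all $\beta$,*
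$$\|\hat h-\bar h\|_\infty\le\varepsilon(T+1)+30k/\beta.$$
*(ii) Every finite poset occurs as $\mathcal P$, and computing $c$ exactly is #P-hard.*

Taking $\varepsilon=1/40$ solves Problem 1 whenever $T\ge600k/\beta$. For fixed $\beta$, this matches Theorem 1 up to a constant factor.

## 5 Examples

**A path.** Place $d$ infected nodes on a path between a source and a susceptible node. Then $\mathcal P$ is a chain, and $c_i=i/(d+1)$.

**A grid.** Take an infected $a\times b$ grid. Attach a source at the start of each row and column, and a susceptible node at the end of each. Then $\kappa=a+b$, and the minimum cuts are the Young diagrams in the rectangle, together with the sources. Linear extensions are standard Young tableaux. So at every rate, the limiting order of infection is a uniformly random standard Young tableau. For large squares, its profile is the limit shape of Pittel and Romik [4].

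For $a=b=2$, the centroid is $(\frac15,\frac12,\frac12,\frac45)$. This differs from the harmonic interpolation $(\frac14,\frac12,\frac12,\frac34)$.

## 6 Related Work

**Forward problems on graph diffusion.** The connection between cuts and waiting times is known. Kulkarni [5] describes shortest paths with exponential lengths by a Markov chain on cuts. Merbis and Lodato [6] and Achterberg and Van Mieghem [7] give exact solutions of the continuous-time SI process, in general of exponential size. The latter identify the eigenvalues with cut weights and the slowest mode with a minimum cut. Colonius and Rasmussen [8] study time averages of reducible finite Markov chains conditioned on long survival. The counting behind Theorem 4(2) is of this standard kind. To our knowledge, neither the order polytope law nor an error bound uniform over graphs was known.

**Inverse problems on graph diffusion.** The closest work is [1], which introduced the problem and the barycenter formulation. Rumor centrality [9] also counts linear extensions, namely those of a rooted infected tree, for source detection. Posterior inference of infection times has been analyzed on random networks by message passing [10, 11]. Göktürk [12] reports that fixed rates perform about as well as fitted rates on reconstruction benchmarks. That finding is empirical and concerns short timespans. Mishra et al. [13] prove hardness of maximum likelihood cascade reconstruction from pooled tests.

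**Tools.** Lemma 10 combines the four functions theorem [14] with Holley's coupling [15]. Such monotonicity arguments are standard for random surfaces with convex potentials [16], and related inequalities for linear extensions go back to Shepp [17]. Our bound on out-of-order edges was suggested by the recurrence of Edelman, Hibi and Stanley [18]. The reduction for Theorem 1 borrows the idea of charging a path for what it exposes from secluded connectivity [19].

## 7 Conclusion

Given its sources, a long SI history is close to a uniform point of the order polytope of minimum cuts, after rescaling. Its barycenter is therefore asymptotically independent of the infection rate and efficiently approximable. For fixed rates, the problem changes from NP-hard to tractable at a timespan linear in the number of nodes.

## A Preliminaries on the SI Model

Given the sources, a history has probability $P[h]=\prod_{v\notin A}\phi_v(h)$, where
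$$\phi_v(h)=q^{\sum_{u\sim v}(h_v-1-h_u)_+}\Big(1-q^{\#\{u\sim v:\ h_u<h_v\}}\Big)\tag{2}$$
and the second factor is omitted for $v\in S$. The exponents of the first factors sum to $\operatorname{TV}(h)$ minus the number of edges with $h_u\ne h_v$. Therefore
$$P[h]=q^{\operatorname{TV}(h)}\,\psi(h),\qquad \operatorname{TV}(h)=\sum_{t=0}^T\operatorname{cut}(A_t).\tag{3}$$
Here $\psi(h)$ depends only on the *sign pattern* of $h$, meaning the signs of $h_u-h_v$ on the edges. If $\psi(h)\ne0$, then $\beta^n\le\psi(h)\le q^{-m}$.

We also use the identity
$$\operatorname{cut}(J)+\operatorname{cut}(J')=\operatorname{cut}(J\cap J')+\operatorname{cut}(J\cup J')+2\,e(J\setminus J',J'\setminus J),$$
where $e(\cdot,\cdot)$ counts the edges between two sets. If $J$ and $J'$ are minimum cuts, it shows that $J\cap J'$ and $J\cup J'$ are minimum cuts, and that no edge joins $J\setminus J'$ to $J'\setminus J$. Consequently,
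$$z_u\le z_v\quad\text{whenever $z\in\mathcal O$, $J$ is a minimum cut, $uv\in E$, $u\in J$, $v\notin J$.}\tag{4}$$
Indeed, if $z_v<z_u$, then $J'=\{z\le z_v\}$ would be a minimum cut containing $v$ but not $u$.

## B Proofs

Section B.3, which proves the main result, does not depend on Sections B.1 and B.2.

### B.1 Proof of Theorem 1

We first give an estimate shared by two reductions. Take a *core* graph on $n_0$ nodes that contains the source. Attach a pendant path of $L:=n_0^3$ nodes to each of $j\ge1$ core nodes, called *anchors*. Suppose that all path nodes are infected in the snapshot.

Call a history of the core *admissible* if it has positive probability, agrees with the snapshot, and infects every anchor by time $T-L$. For core histories, cuts and total variation refer to the core graph.

**Lemma 6.** *If $\ln(T+2)\le n_0^2$, then every nonempty set $\mathcal H$ of admissible histories satisfies*
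$$\log_q P[\mathcal H,\boldsymbol y_T]=\min_{h\in\mathcal H}\operatorname{TV}(h)+O(jL),$$
*with a constant depending only on $\beta$. Other core histories have posterior probability zero.*

*Proof.* The pendant paths do not affect the core. Given the core history, they are all infected by time $T$ with probability at least $\beta^{jL}$ if all anchors are infected by time $T-L$, and with probability zero otherwise. Now apply (3), noting that there are at most $(T+2)^{n_0}\le e^L$ core histories. ∎

Any $n_0$ steps contribute at most $L$ to the total variation. That many steps suffice to extend the infected set to any connected superset in the core.

*Proof of Theorem 1.* We reduce from Vertex Cover [20]. Let $H$ have edges $1,\dots,\mu$, with $\mu\ge2$, and no isolated vertices. Let $\tau$ be its minimum cover size. We must decide whether $\tau\le g$, where $g\le2\mu$. Put $D:=2\mu$ and $M:=C\mu$, where $C$ is a sufficiently large integer depending on $\beta$. The core has three parts.

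- There are nodes $w_0,\dots,w_\mu$. For each edge $j$ of $H$ and each endpoint $i$ of $j$, a *connector* $o_{ji}$ is adjacent to $w_{j-1}$ and $w_j$.
- Each vertex $i$ of $H$ has a hub $x_i$ with $2M$ susceptible leaves. The hub is joined to each of its connectors $o_{ji}$ by $2M$ internally disjoint paths of length $D$.
- A *bypass* path of length $D$ joins $w_0$ to $w_\mu$. Its middle node $b$ has $(2g+1)M$ susceptible leaves.

All nodes other than these leaves are infected in the snapshot. The source is $w_0$, the only anchor is $w_\mu$, and $T:=L+D$. Since $n=n_0+L$, we have $T\ge n/2$.

The distance from $w_0$ to $w_\mu$ is $D$. So an admissible history infects an entire shortest path between them by time $D$. If that path is the bypass, then
$$\operatorname{TV}(h)\ge(2g+1)ML.\tag{5}$$
Otherwise the path selects one connector for each edge of $H$, and thus a vertex cover. Each vertex of this cover supplies $2M$ edge-disjoint paths from an infected connector to $S$. Hence
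$$\operatorname{cut}(A_t)\ge2\tau M+(2g+1)M\cdot\mathbf 1[t\ge h_b]\qquad(t\ge D).\tag{6}$$

Two admissible histories nearly attain these bounds. The first infects the bypass, waits, and finishes in the last $n_0$ steps. Its total variation is $(2g+1)ML+O(L)$. The second follows connectors of a minimum cover, and then infects all hubs, connectors and joining paths of that cover. It also waits and finishes at the end. Its total variation is $2\tau ML+O(\mu L)$.

Suppose $\tau\le g$. By (5) and (6), every admissible history with $h_b\le T/2$ has $\operatorname{TV}(h)\ge(2\tau+\frac12)ML$. By Lemma 6, these histories have total posterior probability at most $q^{ML/2-O(\mu L)}\le0.01$. So $\bar h_b\ge0.49T$.

Suppose $\tau>g$. By (6), every admissible history with $h_b>D$ has $\operatorname{TV}(h)\ge(2g+2)ML$. These histories again have posterior probability at most $0.01$. So $\bar h_b\le D+0.01T\le0.1T$.

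An estimate of $\bar h_b$ within $T/10$ distinguishes the two cases. ∎

### B.2 Proof of Theorem 2

*Proof of (1).* Keep $H,\mu,\tau,g,M$ as above, and let $C$ depend also on $a$. The core has nodes $s_1,s_2,r,b$, a node $x_i$ for each vertex of $H$, and an anchor $e_j$ for each edge of $H$. Its edges are $s_1r$, $s_2b$, all $rx_i$, all $be_j$, and $x_ie_j$ whenever $i$ is an endpoint of $j$.

Give each $x_i$ exactly $2M$ susceptible leaves, and give $b$ exactly $(2g+1)M$. All other nodes are infected in the snapshot. The source is uniform on $\{s_1,s_2\}$, and $T=n^a$. Lemma 6 applies when $C$ is large.

Every $A_t$ has cut size at least $1$, and all anchors are infected from time $T-L$ on. If the source is $s_2$, then $b$ is infected by that time. If it is $s_1$, then either the infected $x_i$ form a vertex cover, or $b$ and some $x_i$ are infected. So from time $T-L$ on, the cut size is at least $\alpha_lM$ for source $s_l$, where
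$$\alpha_1=\min\{2\tau,\,2g+3\},\qquad \alpha_2=2g+1.$$
These bounds are nearly attained by waiting at the source until time $T-L-4$, infecting the anchors through the cheapest choice, and finishing in the last $n_0$ steps. Indeed, only $O(\mu)$ core edges do not end at a susceptible leaf. Lemma 6 gives
$$\log_qP[\boldsymbol y_T\mid s_l]=T+\alpha_lML+O(\mu L).$$

If $\tau\le g$, the source is $s_1$ with posterior probability at least $0.99$, so $\bar h_{s_1}\le0.01T$. If $\tau>g$, the source is $s_2$ with posterior probability at least $0.99$. For that source, $\{s_2\}$ is the only minimum cut, so $c_{s_1}=1$. Theorem 3 then gives $\bar h_{s_1}\ge T/2$. ∎

*Proof of (2).* In each step of the SIR model of [1], transmissions succeed with probability $\beta^{\mathtt I}$. Every infected node, including a newly infected one, then recovers with probability $\beta^{\mathtt R}$.

We reduce from SAT [20], with $N$ variables and no empty clause. Take nodes $w_0,\dots,w_N$. For variable $i$, take two literal nodes, each adjacent to $w_{i-1}$ and $w_i$. Each clause has a node adjacent to its literals. Add nodes $s,u,r$ with edges $sw_0$, $w_Nu$ and $ur$, and join $r$ to every literal.

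Give $s$ one susceptible leaf, $u$ none, and every other node three. The source is $s$. In the snapshot, $r$ and the clause nodes are infected, the leaves are susceptible, and all other nodes are recovered. This snapshot is possible.

Put $\theta_{\mathtt I}=-\ln(1-\beta^{\mathtt I})$ and $\theta_{\mathtt R}=-\ln(1-\beta^{\mathtt R})$. A state stays unchanged for one step with probability $e^{-\Lambda}$, where
$$\Lambda=\theta_{\mathtt I}\cdot\#\{\text{infected–susceptible edges}\}+\theta_{\mathtt R}\cdot\#\{\text{infected nodes}\}.$$
At most $2n$ steps change the state. So each possible history has probability $\exp(-\sum_{t<T}\Lambda_t+O(n^3))$. Every state on a history leading to the snapshot is of one of four kinds.

- Some node other than $s,u$ is infected. Then $\Lambda\ge3\theta_{\mathtt I}+\theta_{\mathtt R}$.
- Exactly $s$ and $u$ are infected. Then $r$ is susceptible, so $\Lambda\ge2\theta_{\mathtt I}+2\theta_{\mathtt R}$.
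- Only $s$ is infected. Then $w_0$ must be susceptible for the infection to continue. This is the initial state, and $\Lambda=2\theta_{\mathtt I}+\theta_{\mathtt R}$.
- Only $u$ is infected. Then $r$ and all clause nodes are susceptible. So the path that infected $u$ passed through $w_N$ and through a literal of every variable, and these nodes have recovered. Thus $\Lambda=\theta_{\mathtt I}+\theta_{\mathtt R}$.

In the last case every clause still needs a susceptible literal, so the formula is satisfiable. Conversely, given a satisfying assignment, the infection can reach $u$ through the false literals and attain such a state. It can later reach the clauses through $r$ and the true literals.

Hence the cheapest states are those of the fourth kind if the formula is satisfiable, and the initial state otherwise. Some history spends all but $O(n)$ steps in a cheapest state. Every other state costs at least $\min\{\theta_{\mathtt I},\theta_{\mathtt R}\}$ more. The histories that spend over $T/100$ steps in other states therefore have posterior probability at most
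$$(T+2)^{2n}e^{O(n^3)-\Omega(T)}=o(1).$$
For large $n$, it follows that $\bar h_u\le T/10$ if the formula is satisfiable, and $\bar h_u\ge9T/10$ otherwise. ∎

### B.3 Proof of Theorem 3

If $T+1<3k/\beta$, any coupling works. So assume
$$T+1\ge3k/\beta.\tag{7}$$
We fix $G,A,I,\beta$ and compare different timespans. Put $W_T:=q^{-\kappa T}P[\boldsymbol y_T]$.

An edge $uv$ *leaves* a set $J$ if $u\in J$ and $v\notin J$. It is *forward* if $h_u<h_v$. Let $N_J(h)$ be the number of edges leaving $J$ that are not forward. Let $\Gamma(h)$ be the number of $t\in\{0,\dots,T\}$ for which $A_t$ is not a minimum cut.

We need four lemmas. The first compares two ways of lengthening a history by one step.

**Lemma 7.** *Under (7), for every minimum cut $J$,*
$$1\le\frac{W_{T+1}}{W_T}\le1+\frac\beta2,\qquad \mathbb E_T[N_J]\le\frac{3k}{2\beta(T+1)},\qquad \mathbb E_T[\Gamma]\le\frac k\beta.$$

*Proof.* **Repeating a state.** Repeating $A_t$ for one more step multiplies the probability of a history by $q^{\operatorname{cut}(A_t)}$. This gives a bijection from histories of timespan $T$ with a marked time $t\in\{0,\dots,T\}$ to histories of timespan $T+1$ with a marked step in which nothing happens. Each of the latter histories has at least $T+1-k$ such steps. Thus
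$$(T+1-k)\,W_{T+1}\le W_T\,\mathbb E_T\Big[\sum_{t=0}^Tq^{\operatorname{cut}(A_t)-\kappa}\Big]\le W_T\big(T+1-\beta\,\mathbb E_T[\Gamma]\big).\tag{8}$$

**Delaying one side of a cut.** We claim that
$$W_{T+1}\ge W_T\,\mathbb E_T\big[q^{-N_J}\big].\tag{9}$$
For $u\in J\setminus A$ and $v\sim u$, let $\xi_{vu}\ge1$ be the delay between the infection of $v$ and its first successful attempt on $u$. Draw these independent geometric variables in advance. Attempts on nodes outside $J$ use fresh coins at each step.

Let $\eta$ be the vector of hitting times outside $J$. The pair $(\xi,\eta)$ determines a vector $h=h(\xi,\eta)$ as follows. For $u\in J\setminus A$, the value $h_u$ is the least arrival time over paths to $u$ that start in $A\cup(V\setminus J)$ and then stay in $J\setminus A$. A path starts at time $0$ from a source and at time $\eta_v$ from $v\notin J$, and it accumulates the delays $\xi$. Then
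$$P[\boldsymbol y_T]=\sum_{\xi,\eta}P[\xi]\;\mathbf 1[h\le T\text{ on }J]\prod_{v\notin J}\phi_v(h),\tag{10}$$
where $\eta$ lies in $\{1,\dots,T\}$ on $I\setminus J$ and equals $T+1$ on $S$.

To verify (10), suppose that the nodes outside $J$ have followed $\eta$ up to time $t$. All delays are positive, so the nodes in $J$ have followed $h(\xi,\eta)$ up to time $t$. The fresh coins of the next step contribute exactly the corresponding one-step factors of (2). By induction, each summand is the joint probability of $\xi$, $\eta$ and the snapshot.

Now apply the injection $(\xi,\eta)\mapsto(\xi,\eta+1)$. Each time in $J$ increases by $0$ or $1$, so a pair satisfying the indicator for $T$ is sent to one satisfying it for $T+1$.

For $v\notin J$ and $u\sim v$, the difference $h_v-h_u$ is unchanged if $u\notin J$, and increases by $0$ or $1$ if $u\in J$. So the second factors in (2) do not decrease. The exponent $(h_v-1-h_u)_+$ increases by at most $1$ on a forward edge leaving $J$, and stays $0$ on the other edges leaving $J$. Hence the new summand is at least $q^{\kappa-N_J}$ times the old one. This proves (9).

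**Combining the two.** By (9), $W_{T+1}\ge W_T$, so (8) gives $\beta\,\mathbb E_T[\Gamma]\le k$. Since $q^{-N}\ge1+\beta N$, we also get
$$1+\beta\,\mathbb E_T[N_J]\le\frac{W_{T+1}}{W_T}\le1+\frac{k}{T+1-k}\le1+\frac{3k}{2(T+1)}\le1+\frac\beta2.\qquad∎$$

Call a minimum cut $J$ *clean* for $h$ if $N_J(h)=0$. Choose an inclusion-maximal chain $J_1\subsetneq\dots\subsetneq J_r$ of clean minimum cuts, by a rule that depends only on the sign pattern of $h$. The chain may be empty. Put $J_0=\emptyset$ and $J_{r+1}=V$, and define the *clusters*
$$K_i:=J_{i+1}\setminus J_i,\qquad0\le i\le r.$$
Then $A\subseteq K_0$, $S\subseteq K_r$ and $r\le k$. A set *splits* a cluster if it contains some but not all of its nodes.

**Lemma 8.** *(a) A minimum cut $J$ splits at most $N_J(h)$ clusters.*

*(b) Suppose that $A_t$ splits $K_i$, where $0<i<r$, and let $J'=J_i\cup(A_t\cap K_i)$. Then all edges leaving $J'$ are forward, and $\operatorname{cut}(J')\ge\kappa+1$.*

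*Proof.* Let a set $B$ split $K_i$, and put $J'=J_i\cup(B\cap J_{i+1})$. This set lies strictly between $J_i$ and $J_{i+1}$, so by maximality it is not a clean minimum cut. An edge leaving $J'$ either leaves $J_i$, or leaves $J_{i+1}$, or lies inside $K_i$ and leaves $B$. Edges of the first two kinds are forward.

If $B=J$, then $J'$ is a minimum cut. So some edge of the third kind is not forward. Different clusters give different such edges, which proves (a).

If $B=A_t$, edges of the third kind are forward too. So $J'$ is not a minimum cut. Since $A\subseteq J'\subseteq I$, this proves (b). ∎

For $x\in\mathbb R^V$, let $\operatorname{wd}_i(x):=\max_{K_i}x-\min_{K_i}x$ be the *width* of cluster $i$.

**Lemma 9.** *Under (7), $\mathbb E_T\big[\sum_{i=0}^r\operatorname{wd}_i(h)\big]\le4k/\beta$.*

*Proof.* The width $\operatorname{wd}_i(h)$ is the number of $t\in\{0,\dots,T\}$ for which $A_t$ splits $K_i$. If $A_t$ is a minimum cut, then it is clean, so it splits no cluster by Lemma 8(a). Thus each width is at most $\Gamma$. By Lemma 7, the clusters $K_0$ and $K_r$ contribute at most $2k/\beta$ in expectation.

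Let $R_T:=\mathbb E_T[\sum_{0<i<r}\operatorname{wd}_i(h)]$. This is the expected number of pairs $(i,t)$ with $0<i<r$ such that $A_t$ splits $K_i$. For at most $k$ of these pairs, some node of $K_i$ has hitting time $t$. For any other pair, define
$$h':=h+\mathbf 1_{K_i\cap A_t}+\mathbf 1_{V\setminus J_{i+1}}.$$

This is a history of timespan $T+1$ with the same sign pattern as $h$. Indeed, the shifted part of $K_i$ now has times at most $t$, the rest of $K_i$ has times above $t$, and all edges between clusters stay forward. So $h'$ has the same clusters as $h$, and its level set at time $t$ splits $K_i$ in the same way. In particular, the map $(h,i,t)\mapsto(h',i,t)$ is injective.

With $J'$ as in Lemma 8(b),
$$h'=h+\mathbf 1_{V\setminus J_i}-\mathbf 1_{V\setminus J'}+\mathbf 1_{V\setminus J_{i+1}}.$$
Total variation is linear on vectors with a fixed sign pattern, and all edges leaving $J_i$, $J'$ or $J_{i+1}$ are forward. Hence
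$$\operatorname{TV}(h')-\operatorname{TV}(h)=2\kappa-\operatorname{cut}(J')\le\kappa-1.$$
By (3), $P[h']\ge q^{\kappa-1}P[h]$. Summing over the triples $(h,i,t)$ gives
$$W_T(R_T-k)\le q\,W_{T+1}R_{T+1}.$$
By Lemma 7, $R_T\le k+(1-\beta/2)R_{T+1}$. The same inequality holds for every larger timespan, and $R_T\le k(T+1)$ grows at most linearly. Iterating gives $R_T\le2k/\beta$. ∎

The last lemma concerns difference constraints. Fix a strongly connected directed multigraph on $\{0,\dots,r\}$ without loops. For integers $\ell_e$ on its arcs, define the finite set
$$Q(\ell):=\{p\in\mathbb Z^{r+1}:\ p_0=0,\ \ p_j-p_i\ge\ell_e\text{ for every arc }e=(i,j)\}.$$

**Lemma 10.** *Let $\delta_0,\dots,\delta_r\ge0$ be integers such that $|\ell_e-\ell'_e|\le\delta_i+\delta_j$ for every arc $e=(i,j)$. If $Q(\ell)$ and $Q(\ell')$ are nonempty, then uniform points $p\in Q(\ell)$ and $p'\in Q(\ell')$ can be coupled so that $\|p-p'\|_\infty\le2\sum_i\delta_i$ almost surely.*

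*Proof.* For $\lambda\ge1$ and any $\ell$, define a distribution on $\{p\in\mathbb Z^{r+1}:p_0=0\}$ by
$$\pi_\ell(p)\propto\exp\Big(-\lambda\sum_{e=(i,j)}(\ell_e+p_i-p_j)_+\Big).$$
By strong connectivity, the weights decay exponentially in $\|p\|_\infty$. If $Q(\ell)\neq\emptyset$, then $\pi_\ell$ tends to the uniform distribution on $Q(\ell)$ as $\lambda\to\infty$. It therefore suffices to couple $\pi_\ell$ with $\pi_{\ell'}$ and take a limit point of the couplings.

A *move at $i$* selects some arcs incident to $i$. It adds $1$ to $\ell$ on the selected outgoing arcs and subtracts $1$ on the selected incoming arcs. For each arc $e=(i,j)$, write $\ell'_e-\ell_e=s_{e,i}-s_{e,j}$ with integers $|s_{e,i}|\le\delta_i$ and $|s_{e,j}|\le\delta_j$. This shows that $\ell'$ is reached from $\ell$ by at most $\delta_i$ moves and $\delta_i$ inverse moves at each $i$. Couplings can be composed, so it suffices to couple within distance $1$ across one move.

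Fix a move at $i$. Reattach the selected arcs from $i$ to a new vertex $*$, and let $F(p_0,\dots,p_r,p_*)$ be the resulting weight. The old distribution is obtained by imposing $p_*=p_i$, and the new one by imposing $p_*=p_i+1$.

The function $F$ is unchanged when a constant is added to all coordinates. It is also log-supermodular, meaning
$$F(x)F(y)\le F(x\wedge y)F(x\vee y),$$
because $-\ln F$ is a sum of convex functions of coordinate differences. By the four functions theorem [14], summing out coordinates preserves log-supermodularity when the sums are finite.

**Coupling the coordinates $0,i,*$.** Suppose first that $i\neq0$. Let $\Phi(p_0,p_i,p_*)$ be the sum of $F$ over the other coordinates, and put $g(a,b):=\Phi(0,a,b)$. Apply log-supermodularity to the pair $(-1,a,a+1)$, $(0,a,a)$, and to the pair $(1,a,a+1)$, $(0,a+1,a+1)$. By translation invariance, this gives
$$g(a+1,a+2)\,g(a,a)\le g(a,a+1)\,g(a+1,a+1),$$
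$$g(a-1,a)\,g(a+1,a+1)\le g(a,a+1)\,g(a,a).$$
So $g(a,a+1)/g(a,a)$ is nonincreasing in $a$, and $g(a-1,a)/g(a,a)$ is nondecreasing in $a$.

These likelihood ratio inequalities say that the old coordinate $p_i$ lies stochastically between the new coordinate $p_i'$ and $p'_i+1$. The quantile coupling therefore has $p_i'\le p_i\le p_i'+1$. Consequently the triples $(0,p_i,p_i)$ and $(0,p_i',p_i'+1)$, taken in one order or the other, differ by a vector with entries in $\{0,1\}$. If $i=0$, the same holds directly for the pairs $(p_0,p_*)=(0,0)$ and $(0,1)$.

**Coupling the other coordinates.** Condition on the values just chosen. Run Gibbs samplers on the remaining coordinates of both systems, starting from equal values. At each step, update the same coordinate in both by the quantile coupling.

Suppose that the two states satisfy $x\le x'\le x+1$. By log-supermodularity and translation invariance, the conditional law of the updated coordinate in $x'$ lies stochastically between its law in $x$ and that law shifted by $1$. So the update preserves $x\le x'\le x+1$. Both samplers are irreducible and aperiodic, and they converge to the desired conditional laws. A limit point of their joint laws is the required coupling. ∎

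We can now prove the theorem.

*Proof of Theorem 3.* Start with independent copies of $h$ and $X:=(T+1)Z$, and use the clusters of $h$ for both. For a vector $x$, call $p_i=\min_{K_i}x$ its *positions*, and call the values $\sigma_v=x_v-p_i$ for $v\in K_i$ its *shape*.

Suppose that $x_u\le x_v$ on all edges leaving $J_1,\dots,J_r$. An edge from $K_i$ to $K_j$ with $i<j$ then contributes $\sigma_v-\sigma_u+p_j-p_i$ to the total variation. So
$$\operatorname{TV}(x)=\Psi(\sigma)+\sum_{i=1}^r\operatorname{cut}(J_i)(p_i-p_{i-1})=\Psi(\sigma)+\kappa(p_r-p_0),\tag{11}$$
where $\Psi$ depends only on the clusters and the shape. Given the shape, the values on $A$ and $S$ fix $p_0=0$ and $p_r$.

**The conditional law of $h$.** Condition on the sign pattern and the shape $\sigma$ of $h$. The possible positions are exactly the integer vectors with $p_0=0$ such that $h_v=p_i+\sigma_v$ satisfies:

- $h_v-h_u\ge1$ on each edge from an earlier cluster to a later one;
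- $1\le h_v\le T$ for $v\in I\setminus K_0$;
- $h_v=T+1$ for $v\in S\setminus K_0$.

By (3) and (11), all these positions are equally likely. Write each bound on a single node as an arc to or from vertex $0$. Then the positions are uniform on a set $Q(\ell)$ whose multigraph is strongly connected.

**The conditional law of $X$.** Write $X=x+f$ with $x=\lfloor X\rfloor$. Lebesgue measure is the product of counting measure on integer parts and Lebesgue measure on fractional parts. So given $f$, the vector $x$ is uniform among integer vectors with $x+f\in(T+1)\mathcal O$.

Condition also on the shape $\sigma'$ of $x$. The possible positions of $x$ are exactly those with $p_0=0$ such that:

- $x_v-x_u\ge\mathbf 1[f_u>f_v]$ on each edge from an earlier cluster to a later one;
- $0\le x_v\le T+1-\mathbf 1[f_v>0]$ for $v\in I\setminus K_0$;
- $x_v=T+1$ for $v\in S\setminus K_0$.

These conditions are necessary by (4). They are sufficient because, by (11), they keep $\operatorname{TV}(x+f)$ equal to $\kappa(T+1)$. So the positions of $x$ are uniform on a set $Q(\ell')$ with the same multigraph.

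**The coupling.** Put
$$\delta_i:=\max\{\operatorname{wd}_i(h),\operatorname{wd}_i(x)\}+1\le\operatorname{wd}_i(h)+\operatorname{wd}_i(X)+2.$$
These numbers are determined by the conditioning. We have $|\sigma_v-\sigma'_v|\le\delta_i-1$ on $K_i$, and the constants in the two lists of constraints differ by at most $1$. Hence $|\ell_e-\ell'_e|\le\delta_i+\delta_j$ on every arc $e=(i,j)$.

Recouple the two conditional laws by Lemma 10. This preserves the laws of $h$ and $X$. Since $|\sigma_v-\sigma'_v-f_v|\le\delta_i$ on $K_i$, it gives
$$\|h-X\|_\infty\le3\sum_{i=0}^r\delta_i.\tag{12}$$

The expectation of the right side can be computed under the original independent coupling. Each level set $\{Z\le t\}$ with $0\le t<1$ is a minimum cut independent of $h$. By Lemmas 8(a) and 7,
$$\mathbb E\sum_i\operatorname{wd}_i(X)=(T+1)\int_0^1\mathbb E\,\#\{i:\{Z\le t\}\text{ splits }K_i\}\,dt\le(T+1)\max_J\mathbb E_T[N_J]\le\frac{3k}{2\beta}.$$
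Combining this with (12), Lemma 9 and $r+1\le2k$ yields
$$\mathbb E\|h-X\|_\infty\le3\Big(\frac{4k}\beta+\frac{3k}{2\beta}+4k\Big)\le\frac{30k}\beta.\qquad∎$$

### B.4 Proof of Theorem 4

*Proof.* For (1), apply Theorem 3 conditionally on $A$ and average.

For (2), we first show that for every nonempty $A\subseteq I$,
$$P[\boldsymbol y_T\mid A]=\Theta\big(T^{d(A)}q^{\kappa(A)T}\big)\qquad(T\to\infty).\tag{13}$$
Group histories by their sequence $A=B_0\subsetneq\dots\subsetneq B_j=I$ of distinct infected sets. A possible sequence contributes a positive constant times
$$\sum_{t_0+\dots+t_j=T-j}\ \prod_{i=0}^jq^{t_i\operatorname{cut}(B_i)}.$$
This is $\Theta(T^{l-1}q^{\kappa(A)T})$ if exactly $l\ge1$ of the sets are minimum cuts, and $o(q^{\kappa(A)T})$ if none is.

A chain contains at most $d(A)+1$ minimum cuts. Each node of a minimum cut is connected to $A$ inside that cut, since deleting a component without a source would lower the cut size. So a longest chain can be infected one node at a time. This proves (13).

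Thus the posterior concentrates on sets $A$ that minimize $\kappa(A)$ and then maximize $d(A)$. Take such a set and any $v\in A$. Since $\kappa(\{v\})\le\kappa(A)$, equality holds, and every minimum cut for $A$ is also one for $\{v\}$.

If the smallest minimum cut for $\{v\}$ were strictly smaller than that for $A$, a longest chain for $A$ could be extended. This would give $d(\{v\})>d(A)$, a contradiction. Hence the two families of minimum cuts coincide. So $v$ is deepest and $c^A=c^{\{v\}}$. Now apply (1). ∎

### B.5 Proof of Proposition 5

*Proof of (i).* A maximum flow needs at most $m$ augmentations, and $\mathcal P$ is found by graph searches in the residual graph [2]. Huber's algorithm [21] draws an exactly uniform linear extension of a $d$-element poset in expected time $O(d^3\log d)$. By (1), Hoeffding's inequality and a union bound over the $d\le k$ blocks, $\|\hat c-c\|_\infty\le\varepsilon$ with probability at least $1-\delta$. This event does not involve $\beta$. Theorem 3 gives the claim. ∎

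*Proof of (ii).* Take the Hasse diagram of a poset, with its edges oriented upward and all its nodes infected. Give each element at least one incoming edge from a pendant source and at least one outgoing edge to a pendant susceptible node. Choose their numbers so that in-degree equals out-degree.

For $A\subseteq J\subseteq I$, the undirected cut size is then $|A|$ plus twice the number of arcs entering $J$. So the minimum cuts are exactly the unions of $A$ with a down-set, and $\mathcal P$ is the given poset. By (1), $c$ determines the average rank of each element over all linear extensions. Computing that average is #P-hard [22]. ∎

## C Limitations & Future Work

Theorem 3 is informative when $\beta T$ is large compared with $k$. If $\kappa\ge1$, the snapshot is then exponentially unlikely under the assumed rate. The theorem therefore describes unusually slow outbreaks, and reconstructions made with an overestimated rate or timespan. It complements the small-rate limit of [1], but it does not explain the short-timespan benchmarks used there, and we report no experiments.

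Theorem 1 matches Proposition 5 for each fixed $\beta$. We have not determined the computational threshold when $\beta$ tends to zero with $n$. As with the rounded barycenter of [1], the output of Algorithm 1 need not be a feasible history. Edge-dependent rates also remain open, because our proof uses the unit gap between minimum and non-minimum cuts.
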